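# Convex Feasibility with Linear Minimization Oracles: Each Set Pays for Its Own Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) approximate a common point of two compact convex sets using only a linear minimization oracle (`LMO`) for each set. We ask how often each oracle must be called when there are $m$ sets of different geometry, all contained in a ball of known radius $\rho$. We give a deterministic algorithm that finds a point within distance $\varepsilon$ of every set or proves that the intersection is empty. Up to a factor $\mathcal O(m^4\log(6\rho/\varepsilon))$, an $\alpha$-strongly convex set receives $\lceil(\alpha\varepsilon)^{-1/2}\rceil$ calls, a set of diameter $D$ receives $\lceil D^2/\varepsilon^2\rceil$ calls, and uniformly convex sets interpolate between the two. Each count is independent of the dimension and of the shapes of the other sets. Neither a constraint qualification nor knowledge of the curvature is needed. Only oracle calls are counted. For fixed $m$, each count is optimal up to the logarithm among deterministic algorithms in high dimension. For strongly convex sets, the lower bound on the total number of calls persists when exact projections are also available.

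## 1 Introduction

The subject of this paper is the convex feasibility problem

$$\text{Find}\quad x\in\mathcal P_1\cap\dots\cap\mathcal P_m,$$

where each nonempty compact convex set $\mathcal P_i\subseteq\mathbb R^d$ is accessible only through its own `LMO`. For $m=2$, Braun et al. (2023) replaced the projections in von Neumann's method by Frank-Wolfe steps. The resulting algorithm, `ALM`, reaches distance $\varepsilon$ after $\mathcal O(\varepsilon^{-2})$ calls to each oracle. Kim (2023) asked how the geometry of the two sets accelerates `ALM`, treating strongly convex sets, polytopes and mixed pairs. For intersecting strongly convex sets, that work obtains $\mathcal O(\varepsilon^{-1})$ calls under a condition on the dual gaps, the analogue of the single-set rate of Garber and Hazan (2015).

For a single set, the effect of curvature was settled recently. Pokutta (2026) and Grimmer and Liu (2026) showed that the optimal error for minimizing a squared distance over a strongly convex set is of order $T^{-4}$ after $T$ calls. This corresponds to $\varepsilon^{-1/2}$ calls for distance $\varepsilon$. Pokutta (2026) also determined the exponent for uniformly convex sets. Two strongly convex sets can be viewed as one, since their Minkowski difference is strongly convex.

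This reduction goes no further. A single flat set destroys the curvature of the difference. For three or more sets, the usual reformulation lives on the Cartesian product, which has flat faces even if all factors are balls. Simulating projections inside a projection method multiplies the inner and outer iteration counts.

Existing `LMO` methods for several sets include splitting schemes (Gidel et al., 2018; Woodstock and Pokutta, 2025) and methods for polytopes (Iommazzo et al., 2025). Cutting-plane methods achieve logarithmic dependence on $\varepsilon$ at a polynomial cost in $d$ (Halbey et al., 2026). Even for three strongly convex sets, we know of no published dimension-free bound better than $\mathcal O(\varepsilon^{-2})$ without a constraint qualification.

We show that every set keeps the benefit of its own curvature, whatever it is intersected with.

### 1.1 Contributions

1. We give an algorithm for $m$ sets that calls the oracle of $\mathcal P_i$ at most $\mathcal O(m^4\log(6\rho/\varepsilon))\cdot n_{\mathcal P_i}(\varepsilon)$ times (Theorem 4.4). The *cap number* $n_{\mathcal P_i}$ depends on $\mathcal P_i$ alone and is not an input. If the intersection has interior, the counts grow only logarithmically as $\varepsilon\to0$.

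2. For two sets with known curvature or diameter bounds, the logarithm becomes an additive term (Theorem 4.1).

3. We prove lower bounds for deterministic algorithms in high dimension. For fixed $m$, they match the counts in Table 1 up to the logarithm (Theorem 5.2). Two strongly convex sets require $\Omega((\alpha\varepsilon)^{-1/2})$ calls in total even with projection oracles (Theorem 5.3).

**Table 1:** Calls to the oracle of $\mathcal P_i$ for small $\varepsilon$, with the other sets arbitrary. Here $\Lambda=\log_2(6\rho/\varepsilon)$.

| Region $\mathcal P_i$ | Upper bound (Theorem 4.4) | Lower bound (Theorem 5.2) |
|---|---|---|
| $\alpha$-strongly convex | $\mathcal O\big(m^4\Lambda\,(\alpha\varepsilon)^{-1/2}\big)$ | $\Omega\big((\alpha\varepsilon)^{-1/2}\big)$ |
| $(\alpha,q)$-uniformly convex | $\mathcal O\big(m^4\Lambda\,(\alpha\varepsilon^{q-1})^{-2/(q+2)}\big)$ | $\Omega\big((\alpha\varepsilon^{q-1})^{-2/(q+2)}\big)$ |
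| diameter at most $D$ | $\mathcal O\big(m^4\Lambda\,D^2/\varepsilon^2\big)$ | $\Omega\big(D^2/\varepsilon^2\big)$ |

Like Pokutta (2026), we accelerate in the dual, where the support function of a strongly convex set is smooth away from the origin. The new obstacle is that, for $m\ge3$, the dual variable of one set can be arbitrarily small compared with the others. Our main idea is to maintain, for every set, a cap known to contain all solutions. The normal of the cap moves that dual variable away from the origin. Whenever the resulting bias prevents progress, we obtain a cap of half the height. This dichotomy is related in spirit to facial reduction (Borwein and Wolkowicz, 1981) and rescaling algorithms (Dadush et al., 2020).

### 1.2 Outline

Section 2 fixes the model and defines the cap number. Section 3 analyzes an inner routine in which every set runs on its own clock. Section 4 derives the upper bounds, and Section 5 the lower bounds.

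## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a compact convex set $\mathcal S$, let

$$\varphi_{\mathcal S}(w)=\min_{u\in\mathcal S}\langle w,u\rangle,\qquad G_{\mathcal S}(w,x)=\langle w,x\rangle-\varphi_{\mathcal S}(w).$$

An `LMO` returns an arbitrary minimizer. The gap $G_{\mathcal S}(w,x)$ is positively homogeneous in $w$ and nonnegative for $x\in\mathcal S$. For a unit vector $w$, the set $\{x\in\mathcal S\mid G_{\mathcal S}(w,x)\le r\}$ is a *cap of height $r$*.

Throughout, $\mathcal P_1,\dots,\mathcal P_m\subseteq B(0,\rho)$ and $\mathcal K\subseteq B(0,\rho)^m$ are nonempty, compact and convex, and $\varepsilon\in\,]0,\rho]$. We treat the more general problem

$$\text{Find}\quad x^*\in\mathcal K\cap(\mathcal P_1\times\dots\times\mathcal P_m).\tag{FEAS}$$

The *diagonal* $\mathcal K=\{(y,\dots,y)\mid\|y\|\le\rho\}$ gives the intersection problem.

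An *$\varepsilon$-solution* consists of $y\in\mathcal K$ and $p_i\in\mathcal P_i$ with $\|p_i-y_i\|\le\varepsilon$ for all $i$. An algorithm *solves* (FEAS) *to accuracy $\varepsilon$* if it returns an $\varepsilon$-solution or correctly reports that (FEAS) has no solution. The set $\mathcal K$ is known. Convex subproblems that involve none of the $\mathcal P_i$ are solved exactly and are not counted.

**Definition 2.1 (Uniformly convex set)** *Let $\alpha>0$ and $q\ge2$. A compact convex set $\mathcal P$ is $(\alpha,q)$-uniformly convex if, for all $x,y\in\mathcal P$ and $\gamma\in[0,1]$,*

$$B\big(\gamma x+(1-\gamma)y,\ \gamma(1-\gamma)\alpha\|x-y\|^q\big)\subseteq\mathcal P.$$

*For $q=2$, it is called $\alpha$-strongly convex.*

**Definition 2.2 (Cap number)** *Let $\mathcal P$ be compact and convex, and let $r>0$. The cap number $n_{\mathcal P}(r)$ is the smallest integer $N\ge1$ such that*

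$$\|x-u\|^2\le rN^2\langle w,x-u\rangle+r^2N\tag{1}$$

*for all unit vectors $w$, all $u\in\arg\min_{\mathcal P}\langle w,\cdot\rangle$ and all $x\in\mathcal P$.*

A set thus has a small cap number if its shallow caps have small diameter.

**Lemma 2.3** *Let $\mathcal P$ be compact and convex, and let $r>0$.*

1. *Inequality (1) holds for all $N\ge n_{\mathcal P}(r)$. The function $n_{\mathcal P}$ is nonincreasing, and $n_{\mathcal P}(r/2)\le4n_{\mathcal P}(r)$.*
2. *If $\mathcal P$ has diameter at most $D>0$, then $n_{\mathcal P}(r)\le\lceil D^2/r^2\rceil$.*
3. *If $\mathcal P$ is $(\alpha,q)$-uniformly convex, then $n_{\mathcal P}(r)\le\lceil(\alpha r^{q-1})^{-2/(q+2)}\rceil$.*
4. *If $0<\delta\le r$, then $n_{\mathcal P+B(0,\delta)}(r)\le2n_{\mathcal P}(r)$.*

**Proof** See Appendix A.1. ■

## 3 Alternating linear minimizations with separate clocks

Let $\mathcal S_1,\dots,\mathcal S_m$ be compact convex sets with `LMO`s, and write $\varphi_i,G_i$ for $\varphi_{\mathcal S_i},G_{\mathcal S_i}$. The inner routine approximately solves

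$$\min_{x_i\in\mathcal S_i,\ y\in\mathcal K}\ \max_{z_i\in\mathcal W_i}\ \sum_{i=1}^m\Big(\langle a_i,x_i\rangle+\langle z_i,x_i-y_i\rangle\Big),\qquad\mathcal W_i=B(b_i,1/r_i).$$

Its inputs are vectors $a_i,b_i$, scales $r_i>0$ and integer budgets $N_i\ge1$, subject to

$$\|a_i+b_i\|\ge2/r_i.\tag{2}$$

Time runs through $[0,1]$. Set $i$ divides this interval into $N_i$ epochs $[\tau_{i,k-1},\tau_{i,k}[$, where $\tau_{i,k}=(k/N_i)^2$, and calls its oracle once per epoch. The functions $u_i,y,z$ below are piecewise constant in time.

---

**Algorithm 1:** `ALM` with separate clocks

**Input:** $a_i,b_i,r_i,N_i$ satisfying (2).

Let $0=t_0<\dots<t_L=1$ list all the times $\tau_{i,k}$. **For** $l=0,\dots,L-1$:

1. For every $i$ that starts an epoch at $t_l$:
   - Let $h_i$ be the length of this epoch.
   - Let $c_i$ be the mean of $z_i$ over the previous epoch of set $i$, or $c_i=b_i$ if $l=0$.
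   - Choose $u_i\in\arg\min_{u\in\mathcal S_i}\big\langle\int_0^{t_l}(a_i+z_i)\,dt+h_i(a_i+c_i),\,u\big\rangle$.
2. On $[t_l,t_{l+1}[$, let $(y,z)$ be a saddle point of
$$\min_{y\in\mathcal K}\ \max_{z_i\in\mathcal W_i}\ \sum_{i=1}^m\Big(\langle z_i,u_i-y_i\rangle-\frac{r_i^2}{h_i}\|z_i-c_i\|^2\Big).$$

**Output:** $\bar x_i=\int_0^1u_i\,dt\in\mathcal S_i$, $\ \bar y=\int_0^1y\,dt\in\mathcal K$, and $s_i=a_i+\int_0^1z_i\,dt$.

---

The saddle point exists by the minimax theorem. With $g=\bar x-\bar y$, the routine also reports

$$V_i=\langle b_i,g_i\rangle+\frac{\|g_i\|}{r_i},\qquad V=\sum_{i=1}^mV_i,\qquad E_i=V_i+\int_0^1\langle z_i,y_i\rangle\,dt+\langle a_i,\bar x_i\rangle-\varphi_i(s_i).$$

We call $E_i$ the *defect* of set $i$. Evaluating it takes one more call, so set $i$ receives $N_i+1$ calls in total.

The routine combines three known ideas. The query predicts $z_i$ by its previous mean, as in the optimistic view of acceleration (Wang and Abernethy, 2018). Calling different oracles at different frequencies is the idea of gradient sliding (Lan, 2016; Lan and Ouyang, 2022; Zhang and Jaillet, 2025). The additive term in (1) plays the same role as in universal gradient methods (Nesterov, 2015).

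The next lemma shows that each set controls its own defect.

**Lemma 3.1** *Suppose that $N_i\ge n_{\mathcal S_i}(r_i)$. Then Algorithm 1 yields $E_i\le2$, regardless of the other sets and their budgets.*

**Proof** We drop the index $i$. Let $h_k,c_k,u_k$ be the values in epoch $k$, and let $c_{N+1}$ be the mean of $z$ over the last epoch. Put $\Delta_k=c_{k+1}-c_k$.

At any time in epoch $k$, the point $z$ maximizes a strongly concave quadratic over $\mathcal W$. Hence, for all $w\in\mathcal W$,

$$\langle w-z,u_k-y\rangle\le\frac{r^2}{h_k}\Big(\|w-c_k\|^2-\|w-z\|^2-\|z-c_k\|^2\Big).$$

By Jensen's inequality, the integral of the right-hand side over the epoch is at most $r^2(\|w-c_k\|^2-\|w-c_{k+1}\|^2-\|\Delta_k\|^2)$. We sum over $k$, use $\|w-c_1\|\le1/r$, and maximize over $w\in\mathcal W$. Since $\max_{w\in\mathcal W}\langle w,g\rangle=\langle b,g\rangle+\|g\|/r$, this gives

$$E\le1-r^2\sum_{k=1}^N\|\Delta_k\|^2+\int_0^1\langle a+z,u\rangle\,dt-\varphi(s).\tag{3}$$

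Let $\sigma_k=\int_0^{\tau_k}(a+z)\,dt$, so that $\sigma_0=0$ and $\sigma_N=s$. Since $\varphi(\sigma_{k-1})\le\langle\sigma_{k-1},u_k\rangle$, we have

$$\int_0^1\langle a+z,u\rangle\,dt-\varphi(s)=\sum_{k=1}^N\Big(\langle\sigma_k-\sigma_{k-1},u_k\rangle-\varphi(\sigma_k)+\varphi(\sigma_{k-1})\Big)\le\sum_{k=1}^NG(\sigma_k,u_k).\tag{4}$$

The $k$th query is $\hat\sigma_k=\sigma_k-h_k\Delta_k$. It satisfies $\hat\sigma_k/\tau_k\in a+\mathcal W$, so $\|\hat\sigma_k\|\ge\tau_k/r$ by (2). Let $v$ minimize $\langle\sigma_k,\cdot\rangle$ over $\mathcal S$, and let $\lambda=\|v-u_k\|$. Since $\langle\hat\sigma_k,v-u_k\rangle\ge0$, inequality (1) gives

$$\langle\hat\sigma_k,v-u_k\rangle\ge\frac{\tau_k}{r}\cdot\frac{\lambda^2-r^2N}{rN^2}.$$

Therefore,

$$G(\sigma_k,u_k)\le h_k\|\Delta_k\|\lambda-\frac{\tau_k\lambda^2}{r^2N^2}+\frac{\tau_k}{N}\le\frac{h_k^2N^2}{4\tau_k}\,r^2\|\Delta_k\|^2+\frac1N\le r^2\|\Delta_k\|^2+\frac1N.$$

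The second inequality maximizes over $\lambda$, and the third uses $h_k\le2k/N^2$ and $\tau_k=k^2/N^2$. Together with (3) and (4), this yields $E\le2$. ■

The defects relate the output to every solution of the problem.

**Lemma 3.2** *Let $x^*\in\mathcal K$. Then the output of Algorithm 1 satisfies*

$$V+\sum_{i=1}^mG_i(s_i,x_i^*)\le\sum_{i=1}^mE_i+\sum_{i=1}^mG_i(a_i,x_i^*).\tag{5}$$

**Proof** At every time, $y$ maximizes $\langle z,\cdot\rangle$ over $\mathcal K$. Hence

$$\sum_i\int_0^1\langle z_i,y_i\rangle\,dt\ge\sum_i\langle s_i-a_i,x_i^*\rangle.$$

Also $\langle a_i,\bar x_i\rangle\ge\varphi_i(a_i)$. Substituting both bounds into $\sum_iE_i$ gives (5). ■

## 4 Accelerated oracle bounds

We first treat two sets, where condition (2) can be met with $a_i=0$. We then turn to the general problem.

### 4.1 Two sets

By Lemma 2.3, each class in Table 1 satisfies $n_{\mathcal P}(r)\le\lceil(C/r)^\beta\rceil$ for some $C>0$ and $\beta\in[\frac12,2]$.

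**Theorem 4.1** *Let $m=2$, let $\mathcal K$ be the diagonal, and let $\varepsilon'=\max\{\varepsilon,\operatorname{dist}(\mathcal P_1,\mathcal P_2)\}$. Suppose that $C_i>0$ and $\beta_i\in[\frac12,2]$ are known such that $n_{\mathcal P_i}(r)\le\lceil(C_i/r)^{\beta_i}\rceil$ for all $r>0$. Then* (FEAS) *can be solved to accuracy $\varepsilon$ with*

$$\mathcal O\big((C_i/\varepsilon')^{\beta_i}+\log(4\rho/\varepsilon')\big)$$

*calls to the oracle of $\mathcal P_i$, simultaneously for $i=1,2$.*

**Proof** We maintain $x_i\in\mathcal P_i$, put $\xi=x_1-x_2$, and stop when $\|\xi\|\le\varepsilon$. Otherwise, we run Algorithm 1 with

$$\mathcal S_i=\mathcal P_i,\quad r_i=r=\frac{\|\xi\|}4,\quad a_i=0,\quad b_1=-b_2=\frac{2\xi}{r\|\xi\|},\quad N_i=\lceil(C_i/r)^{\beta_i}\rceil.$$

Let $\zeta=\bar x_1-\bar x_2=g_1-g_2$. If the sets intersect, Lemmas 3.1 and 3.2 give $V\le4$. By the triangle inequality, this implies

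$$2\langle\xi,\zeta\rangle+\|\xi\|\|\zeta\|\le\|\xi\|^2.\tag{6}$$

If (6) fails, we report that the sets are disjoint. Otherwise, we minimize the distance by line-search between $(x_1,x_2)$ and $(\bar x_1,\bar x_2)$. If $\zeta=0$, the new distance is zero. If not, the choice $\lambda=\|\xi\|/(2\|\zeta\|)$ and (6) give

$$\Big\|\frac{\xi+\lambda\zeta}{1+\lambda}\Big\|^2\le\frac{3/4+\lambda}{(1+\lambda)^2}\|\xi\|^2\le\frac34\|\xi\|^2.$$

Every run starts with $\varepsilon'\le\|\xi\|\le2\rho$, so there are $\mathcal O(\log(4\rho/\varepsilon'))$ runs. The $k$th run before the last has $r\ge(4/3)^{k/2}\varepsilon'/4$. Summing $N_i+1\le(C_i/r)^{\beta_i}+2$ over the runs proves the claim. ■

### 4.2 Any number of sets

Put $\delta=\varepsilon/2$ and $\mathcal S_i=\mathcal P_i+B(0,\delta)$. If $u$ minimizes $\langle w,\cdot\rangle$ over $\mathcal P_i$ and $w\ne0$, then $u-\delta w/\|w\|$ minimizes it over $\mathcal S_i$. Thus one call for $\mathcal S_i$ costs one call for $\mathcal P_i$. With each iterate $x_i\in\mathcal S_i$ we store the same convex combination $p_i\in\mathcal P_i$ of the unshifted answers, so that $\|p_i-x_i\|\le\delta$.

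The algorithm maintains a cap of $\mathcal S_i$ with unit normal $w_i$ and height $r_i$. Residuals are measured in the norm $\|\cdot\|_r$ given by

$$\langle\xi,\xi'\rangle_r=\sum_{i=1}^m\frac{\langle\xi_i,\xi_i'\rangle}{r_i^2}.$$

---

**Algorithm 2:** `ALM` with caps

**Input:** the oracles, $\mathcal K$, $\rho$ and $\varepsilon$.

Choose $x_i=p_i\in\mathcal P_i$ by one oracle call each, any $y\in\mathcal K$, and any unit vectors $w_i$. Set $r_i=3\rho$ and $N_i=1$.

**While** $\max_i\|x_i-y_i\|>\delta$:

1. Put $\xi=x-y$, choose $j\in\arg\max_i\|\xi_i\|/r_i$, and put $\mu=\|\xi_j\|/r_j$.
2. Put $b_i=12m\,\xi_i/(\mu r_i^2)$. Put $a_i=0$ if $\|b_i\|\ge2/r_i$, and $a_i=4w_i/r_i$ otherwise.
3. Run Algorithm 1.
4. Perform the first applicable update:
   - *Doubling.* If some $E_i>2$, double $N_i$ for every such $i$.
   - *Descent.* If $V\le0$, replace $(x,y)$ by a point of the segment from $(x,y)$ to $(\bar x,\bar y)$ that minimizes $\|x-y\|_r$.
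   - *Halving.* Set $w_j\leftarrow s_j/\|s_j\|$ and $r_j\leftarrow r_j/2$. If now $r_j<\delta$, **return** "no solution".

**Return** $(p,y)$.

---

Step 2 ensures (2). We call one pass through the loop a *round*. The first lemma shows that the caps never lose a solution.

**Lemma 4.2 (Cap invariant)** *Let $x^*$ be a solution of* (FEAS). *Then, throughout Algorithm 2, $G_i(w_i,x_i^*)\le r_i$ for all $i$.*

**Proof** Initially, $G_i(w_i,x_i^*)\le2\rho+\delta\le3\rho$. Only halving rounds change the caps.

In such a round, $V>0$ and all $E_i\le2$. Since $\|b_j\|=12m/r_j$, we have $a_j=0$ and $s_j\in\mathcal W_j$. Hence $\|s_j\|\ge(12m-1)/r_j$. For $i\ne j$, the induction hypothesis gives $G_i(a_i,x_i^*)\le4$, and $x_i^*\in\mathcal S_i$ gives $G_i(s_i,x_i^*)\ge0$. Lemma 3.2 now yields $G_j(s_j,x_j^*)\le2m+4(m-1)$. Consequently,

$$G_j\Big(\frac{s_j}{\|s_j\|},x_j^*\Big)\le\frac{6m-4}{12m-1}\,r_j\le\frac{r_j}2.\qquad■$$

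**Lemma 4.3 (Progress)** *A descent round multiplies $\|x-y\|_r^2$ by at most $1-1/(144m^3)$.*

**Proof** If $g=0$, the new residual is zero. Otherwise, $V\le0$ gives

$$\frac{12m}{\mu}\langle\xi,g\rangle_r\le-\sum_{i=1}^m\frac{\|g_i\|}{r_i}\le-\|g\|_r.$$

For $\lambda=\mu/(12m\|g\|_r)$, it follows that

$$\|\xi+\lambda g\|_r^2\le\|\xi\|_r^2-\frac{\mu^2}{144m^2}.$$

The residual $(\xi+\lambda g)/(1+\lambda)$ is available to the line-search and is no longer than $\xi+\lambda g$. Finally, $\mu^2\ge\|\xi\|_r^2/m$. ■

We can now prove the main result. Let $\vartheta_i$ be the largest radius such that $B(x_i^*,\vartheta_i)\subseteq\mathcal P_i$ for some solution $x^*$ of (FEAS). If there is no solution, let $\vartheta_i=0$.

**Theorem 4.4** *Let $\mathcal P_1,\dots,\mathcal P_m\subseteq B(0,\rho)$ and $\mathcal K\subseteq B(0,\rho)^m$ be nonempty compact convex sets, let $\varepsilon\in\,]0,\rho]$, and let $\Lambda=\log_2(6\rho/\varepsilon)$. Then Algorithm 2 solves* (FEAS) *to accuracy $\varepsilon$. Simultaneously for all $i$, it calls the oracle of $\mathcal P_i$ at most*

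$$10^4\,m^4\Lambda\cdot n_{\mathcal P_i}(\varepsilon+\vartheta_i)$$

*times.*

**Proof** *Correctness.* If the loop ends, then $\|p_i-y_i\|\le2\delta=\varepsilon$. If (FEAS) has a solution, then for each $i$ some solution satisfies $B(x_i^*,\delta+\vartheta_i)\subseteq\mathcal S_i$. Lemma 4.2 then gives

$$r_i\ge\delta+\vartheta_i\tag{7}$$

at all times, so the algorithm never reports "no solution". If there is no solution, (7) holds at the start of every round by the stopping rule.

*Budgets.* By Lemmas 3.1 and 2.3, $N_i$ is doubled only when $N_i<n_{\mathcal S_i}(r_i)\le2n_{\mathcal P_i}(r_i)$. By (7), we therefore always have

$$N_i\le4n_{\mathcal P_i}(\delta+\vartheta_i)\le16\,n_{\mathcal P_i}(\varepsilon+\vartheta_i).\tag{8}$$

*Rounds.* Consider the start of any round, and note that $\Lambda>2$. The first inequality in (8) gives $N_i\le4\lceil(4\rho/\varepsilon)^2\rceil\le8^\Lambda$. Hence at most $3m\Lambda$ doubling rounds have occurred. Since $r_i\ge\delta=2^{-\Lambda}\cdot3\rho$, at most $m\Lambda$ halving rounds have occurred.

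Let $T$ be the number of descent rounds so far. Initially $\|\xi\|_r^2\le m$, and a halving round multiplies this quantity by at most $4$. Since the loop has not ended, $\|\xi\|_r>\delta/(3\rho)=2^{-\Lambda}$. Lemma 4.3 gives

$$4^{-\Lambda}<m\,4^{m\Lambda}\exp\Big(-\frac{T}{144m^3}\Big).$$

Thus $T<144m^3\big(\ln m+(m+1)\Lambda\ln4\big)\le480m^4\Lambda$, and there are at most $500m^4\Lambda$ rounds in total.

By (8), each round makes $N_i+1\le17\,n_{\mathcal P_i}(\varepsilon+\vartheta_i)$ calls to the oracle of $\mathcal P_i$. Adding the initial call completes the proof. ■

Theorem 4.4 and Lemma 2.3 give the upper bounds in Table 1. Moreover, a set that contains some solution in its interior receives only $\mathcal O(\log(1/\varepsilon))$ calls as $\varepsilon\to0$, even if the other sets merely touch.

**Remark 4.5 (Certificates)** The last call to each oracle in a halving round yields the inequality $\langle s_i,x_i\rangle\ge\varphi_{\mathcal P_i}(s_i)$, valid on $\mathcal P_i$. It is equivalent to $G_i(s_i,x_i)\ge\delta\|s_i\|$. The proof of Lemma 4.2 applies to every point of $\mathcal K$ that satisfies these inequalities, and any such point forces $r_j\ge\delta$. The answer "no solution" is therefore certified by $\mathcal O(m^2\Lambda)$ valid linear inequalities that no point of $\mathcal K$ satisfies.

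The freedom in $\mathcal K$ extends the result to optimization.

**Corollary 4.6** *Suppose that* (FEAS) *has a solution. Let $f:\mathcal K\to\mathbb R$ be a known continuous convex function, let $f^*$ be its minimum over the solutions, let $F=\max_{\mathcal K}f-\min_{\mathcal K}f$, and let $\eta\in\,]0,F]$. Then an $\varepsilon$-solution with $f(y)\le f^*+\eta$ can be found with*

$$\mathcal O\big(m^4\Lambda\log(2F/\eta)\big)\cdot n_{\mathcal P_i}(\varepsilon)$$

*calls to the oracle of each $\mathcal P_i$.*

**Proof** We maintain a number $f_-\le f^*$ and an $\varepsilon$-solution with $f(y)\le f_+$. One run on $\mathcal K$ initializes this with $f_-=\min_{\mathcal K}f$ and $f_+=\max_{\mathcal K}f$. For $t=(f_-+f_+)/2$, we run Algorithm 2 on $\{y\in\mathcal K\mid f(y)\le t\}$. We set $f_+=t$ if it returns an $\varepsilon$-solution, and $f_-=t$ otherwise. After $\lceil\log_2(F/\eta)\rceil$ bisections, $f_+-f_-\le\eta$. ■

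With the diagonal $\mathcal K$, this minimizes $f$ over the intersection, allowing distance $\varepsilon$ from each set. With $\mathcal K=B(0,\rho)^2$ and $f(y)=\|y_1-y_2\|$, it finds a pair at distance at most $\operatorname{dist}(\mathcal P_1,\mathcal P_2)+\eta+2\varepsilon$. The closest pair need not be unique.

## 5 Lower bounds

Both constructions start from a flat set and make it uniformly convex by a slight thickening.

**Lemma 5.1 (Thickening)** *Let $\mathcal C\subseteq B(0,R)$ be nonempty, compact and convex. Let $q\ge2$ and $\kappa>0$ satisfy $q\kappa R^{q-1}\le1$, and put $\varrho(x)=\kappa(R^q-\|x\|^q)$. Then*

$$\mathcal T(\mathcal C)=\bigcup_{x\in\mathcal C}B(x,\varrho(x))$$

*is compact and $(6^{-q}\kappa,q)$-uniformly convex.*

**Proof** See Appendix A.2. ■

For a unit vector $w$, a linear minimizer over $\mathcal T(\mathcal C)$ is

$$x-\varrho(x)w,\qquad x\in\arg\min_{x'\in\mathcal C}\big(\langle w,x'\rangle+\kappa\|x'\|^q\big).\tag{9}$$

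We may assume that all `LMO` queries are unit vectors, since a zero query can be answered like any other.

### 5.1 Linear minimization oracles

The exponents in the next theorem are known for minimizing a function over one set (Lan, 2013; Grimmer and Liu, 2026; Pokutta, 2026). We need them for the feasibility question, so we include a proof. It adapts the resisting oracle and local smoothing of Guzmán and Nemirovski (2015).

**Theorem 5.2** *Let $m\ge2$, let $\mathcal K$ be the diagonal, and let $\mathcal P_2=\dots=\mathcal P_m=\{0\}$. Let $N\ge1$, $d\ge2N+1$ and $\rho\ge48\varepsilon\sqrt N$. Let $\mathcal P_1$ range over one of the following classes:*

1. *the $(\alpha,q)$-uniformly convex sets, where $N\le10^{-5}(\alpha\varepsilon^{q-1})^{-2/(q+2)}$;*
2. *the convex sets of diameter at most $D$, where $N\le(D/(64\varepsilon))^2$.*

*Then every deterministic algorithm that solves* (FEAS) *to accuracy $\varepsilon$ on this class makes more than $N$ calls to the `LMO` of $\mathcal P_1$ on some instance.*

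**Proof** Put $\gamma=16\varepsilon\sqrt N$, $\theta=\gamma/(4N^{3/2})$ and $R=2\gamma$. In the first case, let $\kappa=6^q\alpha$. In the second, let $\kappa=0$ and $q=2$, so that $\mathcal T(\mathcal C)=\mathcal C$. In both cases,

$$\eta:=q\kappa R^{q-1}\le\frac1{32N^{3/2}}=\frac{\theta}{8\gamma}.\tag{10}$$

Indeed, in the first case (10) reads $q\,192^q\alpha\varepsilon^{q-1}N^{(q+2)/2}\le1$, and $(q\,192^q)^{2/(q+2)}\le10^5$.

For orthonormal vectors $e_0,\dots,e_N$, define

$$v_k=\gamma e_k-(N+1-k)\theta e_0,\qquad\mathcal C_k=\operatorname{conv}\big(B(\gamma e_0,\gamma/2)\cup\{v_1,\dots,v_k\}\big),$$

and let $\mathcal C^+=\operatorname{conv}(\mathcal C_N\cup\{0\})$. These sets lie in $B(0,R)$. The two instances are $\mathcal P_1=\mathcal T(\mathcal C_N)$ and $\mathcal P_1=\mathcal T(\mathcal C^+)$. Both lie in $B(0,\rho)$ and belong to the class, by Lemma 5.1 or because $2R\le D$.

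*The instances require different outputs.* The second contains $0$. For the first, consider $e=e_0+N^{-1/2}\sum_{k\ge1}e_k$, which has norm $\sqrt2$. We have $\langle e,v_k\rangle\ge3\gamma/(4\sqrt N)$, and $\langle e,\cdot\rangle\ge\gamma/4$ on $B(\gamma e_0,\gamma/2)$. Also $\varrho\le\kappa R^q\le\gamma\eta$. Hence

$$\operatorname{dist}(0,\mathcal T(\mathcal C_N))\ge\frac{\gamma}{4\sqrt{2N}}-\frac{\gamma}{32\sqrt N}>2\varepsilon,$$

so the first instance has no $\varepsilon$-solution.

*The instances admit the same first $N$ answers.* Fix $e_0$. On the $k$th query $w_k$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $w_1,\dots,w_k$. Answer by (9) with $\mathcal C=\mathcal C_k$. If the algorithm stops early, complete the family in the same way.

Let $x$ be the minimizer used in the $k$th answer. It minimizes $\langle w',\cdot\rangle$ over $\mathcal C_k$, where $w'=w_k+q\kappa\|x\|^{q-2}x$. Since $\|w'-w_k\|\le\eta$, we have $|\langle w',e_l\rangle|\le\eta$ for all $l\ge k$. Put $t=\langle w',e_0\rangle$. Every $v\in\{v_{k+1},\dots,v_N,0\}$ satisfies

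$$\langle w',v\rangle\ge-\eta\gamma-(N-k)\theta\max\{t,0\}.\tag{11}$$

There are two cases.

1. If $t\ge1/4$, then $\langle w',v_k\rangle\le\eta\gamma-(N+1-k)\theta t$. By (10), this is at most the right-hand side of (11).
2. If $t<1/4$, the minimum of $\langle w',\cdot\rangle$ over $B(\gamma e_0,\gamma/2)$ is $\gamma t-\gamma\|w'\|/2\le-\gamma/8$. The right-hand side of (11) is at least $-3\gamma/32$.

In both cases, $x$ minimizes $\langle w',\cdot\rangle$ over $\mathcal C^+$. By convexity, it solves the problem in (9) over both $\mathcal C_N$ and $\mathcal C^+$. The answer is therefore valid for both instances, and $N$ calls cannot distinguish them. ■

Singletons belong to every class in Table 1. For fixed $m$, intersecting thus costs each oracle at most a logarithmic factor more than the worst-case cost of testing one point for membership in a set of its class.

### 5.2 Projection oracles

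We now allow exact projections as well. The proof thickens an alternating chain of the kind used by Woodworth and Srebro (2016).

**Theorem 5.3** *Let $m=2$ and let $\mathcal K$ be the diagonal. Let $N\ge1$ satisfy $N+2<1/(24\sqrt{\alpha\varepsilon})$, and let $d\ge2N+3$ and $\rho\ge5\varepsilon(N+2)$. Consider a deterministic algorithm with an `LMO` and an exact projection oracle for each set. If it solves* (FEAS) *to accuracy $\varepsilon$ for all pairs of $\alpha$-strongly convex sets, then it makes more than $N$ calls in total on some pair.*

**Proof** Let $n\in\{N+1,N+2\}$ be even, and put $R=4\varepsilon n$, $q=2$ and $\kappa=36\alpha$. Then $\kappa R^2<\varepsilon$ and $2\kappa R\le1$. For orthonormal $e_1,\dots,e_n$, write $x^{(l)}=\langle x,e_l\rangle$ and define

$$\begin{aligned}
\mathcal A&=\{x\in B(0,R)\mid x^{(1)}=R/\sqrt n,\ \ x^{(2l)}=x^{(2l+1)}\text{ for }1\le l<n/2\},\\
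\mathcal A'&=\{x\in\mathcal A\mid x^{(n)}=0\},\\
\mathcal B&=\{x\in B(0,R)\mid x^{(2l-1)}=x^{(2l)}\text{ for }1\le l\le n/2\}.
\end{aligned}$$

Their thickenings lie in $B(0,\rho)$ and are $\alpha$-strongly convex by Lemma 5.1.

The point $(R/\sqrt n)\sum_le_l$ lies in $\mathcal A\cap\mathcal B$. For $x\in\mathcal A'$ and $y\in\mathcal B$, we have

$$\sum_{l=1}^n(-1)^{l+1}\big(x^{(l)}-y^{(l)}\big)=\frac R{\sqrt n},$$

so $\|x-y\|\ge R/n=4\varepsilon$. Hence the pair $(\mathcal T(\mathcal A),\mathcal T(\mathcal B))$ intersects, whereas $(\mathcal T(\mathcal A'),\mathcal T(\mathcal B))$ is more than $2\varepsilon$ apart. It remains to answer $N$ calls consistently with both pairs.

The projection of $v$ onto $\mathcal T(\mathcal C)$ is its projection onto $B(x,\varrho(x))$, where $x$ minimizes $\|v-x\|+\kappa\|x\|^2$ over $\mathcal C$. Together with (9), this shows that either type of answer is determined by the query $v$ and the minimizer over $\mathcal C$ of a strictly convex function $\psi_v$. The function $\psi_v$ is invariant under orthogonal maps that fix $v$.

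Fix $e_1$. On the $k$th query $v$, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to all queries so far. Complete the family in the same way at the end. From the description of the queried set, drop all equations that involve only indices greater than $k$, and answer using the minimizer $x$ of $\psi_v$ over this relaxation. The relaxation depends only on $e_1,\dots,e_{k+1}$. It is the same for $\mathcal A$ and $\mathcal A'$, because $k<n$.

Let $J$ be the set of indices in the dropped equations. Each index occurs in at most one equation of the queried set. Negating the coordinates in $J$ therefore preserves both the relaxation and $v$. By uniqueness, $x^{(l)}=0$ for $l\in J$. The dropped equations are homogeneous, so $x$ satisfies them. The answer is thus valid for both pairs. ■

**Remark 5.4 (Comparison to projections)** By Theorem 4.1, two $\alpha$-strongly convex sets need $\mathcal O((\alpha\varepsilon)^{-1/2}+\log(4\rho/\varepsilon))$ linear minimizations. By Theorem 5.3, no deterministic projection method improves the order of the first term in high dimension. This includes alternating projections and its accelerated variants.

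## 6 Discussion

For a fixed number of sets, we determined the dimension-free deterministic `LMO` complexity of convex feasibility up to one logarithmic factor, separately for each oracle and each class in Table 1. The upper bound makes no assumption on how the sets meet, and one algorithm attains it without knowing the classes.

Several questions remain open. We do not know whether the factor $m^4$ can be replaced by a polylogarithm in $m$, or whether the multiplicative logarithm is needed for $m\ge3$. Our lower bounds concern deterministic algorithms and use sets that shrink with $\varepsilon$. For one set, Pokutta (2026) removes both restrictions. The cap number does not exploit the facial structure of polytopes, for which dimension-dependent bounds can be much better. Finally, each step of Algorithm 1 solves an explicit saddle problem over $\mathcal K$, and we have not studied its inexact solution or the practical performance of the method.

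## Appendix A. Missing proofs

### A.1 Proof of Lemma 2.3

Let $w,u,x$ be as in Definition 2.2, so that $\langle w,x-u\rangle\ge0$.

1. The right-hand side of (1) is nondecreasing in $r$ and $N$. It also does not decrease when $(r,N)$ is replaced by $(r/2,4N)$.

2. If $N\ge D^2/r^2$, then $\|x-u\|^2\le r^2N$.

3. The point $\gamma x+(1-\gamma)u-\gamma(1-\gamma)\alpha\|x-u\|^qw$ lies in $\mathcal P$. Comparing it with $u$ and letting $\gamma\to0$ gives the scaling inequality $\langle w,x-u\rangle\ge\alpha\|x-u\|^q$ (cf. Kerdreux et al., 2021). If $\|x-u\|^2\le r^2N$, then (1) holds. Otherwise,
$$rN^2\langle w,x-u\rangle\ge\alpha r^{q-1}N^{(q+2)/2}\|x-u\|^2,$$
which is at least $\|x-u\|^2$ for the stated $N$.

4. Let $N=n_{\mathcal P}(r)$. Minimizers over $\mathcal P+B(0,\delta)$ have the form $u-\delta w$, and its points have the form $x+\delta v$ with $\|v\|\le1$. Since $\|v+w\|^2\le2\langle w,v+w\rangle$,
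$$\|x-u+\delta(v+w)\|^2\le2rN^2\langle w,x-u\rangle+2r^2N+4\delta\langle w,\delta(v+w)\rangle.$$
Both inner products are nonnegative, and $4\delta\le r(2N)^2$. Hence (1) holds with $2N$. ■

### A.2 Proof of Lemma 5.1

Compactness follows from the continuity of $\varrho$. Let $x,y\in\mathcal C$ and $\gamma\in[0,1]$. The parallelogram law and $q\ge2$ give

$$\frac{\|x\|^q+\|y\|^q}2\ge\Big(\Big\|\frac{x+y}2\Big\|^2+\Big\|\frac{x-y}2\Big\|^2\Big)^{q/2}\ge\Big\|\frac{x+y}2\Big\|^q+2^{-q}\|x-y\|^q.$$

Put $s=\varrho(x)$, $s'=\varrho(y)$, $\bar s=\gamma s+(1-\gamma)s'$ and $\bar x=\gamma x+(1-\gamma)y$. The function $\gamma\mapsto\varrho(\bar x)-\bar s$ is concave and vanishes at $0$ and $1$. The bound at $\gamma=1/2$ therefore implies

$$\varrho(\bar x)-\bar s\ge\gamma(1-\gamma)\,2^{1-q}\kappa\|x-y\|^q.\tag{12}$$

Consider $p=x+sv$ and $p'=y+s'v'$ with $\|v\|,\|v'\|\le1$. By symmetry, assume $s\le s'$. Let $t=s\|v-v'\|$ and $\bar v=\gamma sv+(1-\gamma)s'v'$. We claim that

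$$\bar s-\|\bar v\|\ge\gamma(1-\gamma)\kappa t^q.\tag{13}$$

This is clear if $s=0$. Otherwise, expanding the square gives $\|\bar v\|^2\le\bar s^2-\gamma(1-\gamma)ss'\|v-v'\|^2$. Since $\bar s\le s'$, we obtain $\bar s-\|\bar v\|\ge\gamma(1-\gamma)t^2/(2s)$. Moreover, $t\le2s\le2\kappa R^q\le R$, so $t^2/(2s)\ge t^q/R^{q-1}\ge\kappa t^q$. This proves (13).

The function $\varrho$ is $1$-Lipschitz on $B(0,R)$, so $\|p-p'\|\le2\|x-y\|+t$. Thus $\max\{\|x-y\|,t\}\ge\|p-p'\|/3$. Adding (12) and (13) gives

$$\varrho(\bar x)-\|\bar v\|\ge\gamma(1-\gamma)\,6^{-q}\kappa\|p-p'\|^q.$$

Since $\gamma p+(1-\gamma)p'=\bar x+\bar v$, the ball required by Definition 2.1 lies in $B(\bar x,\varrho(\bar x))\subseteq\mathcal T(\mathcal C)$. ■
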